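# LOOKING AHEAD SLOWS MINIMUM FILLING DISTANCE SEARCH: EXACT CONVERGENCE ORDERS FOR A SQUARED EXPONENTIAL PRIOR ON AN INTERVAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Minimum Filling Distance Search (MFDS) is a Bayesian optimization method that reduces the expected distance between the unknown minimizer and the nearest query. It was proposed with one-step look-ahead, and its convergence theorem gives no rate. We determine its order of convergence when the objective is drawn from the squared exponential prior on an interval, observations are exact, and the minimizer is interior. Almost surely the order is $4^{1/3}\approx1.587$, strictly below the order $(1+\sqrt5)/2\approx1.618$ of greedy MFDS. If the look-ahead gives no credit for proximity to queried points, the order falls to 1 and the queries stay bounded away from the minimizer. On cubes of dimension at least two, greedy MFDS cannot have order above 1, although other policies converge with higher order.

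## 1 INTRODUCTION

Bayesian optimization (BO) uses a probabilistic model of an expensive objective to decide where to evaluate it next. Minimum Filling Distance Search (MFDS; Anonymous, n.d.) scores the whole query sequence by its posterior expected distance to the minimizer. The optimal policy for this loss solves a dynamic program, which the MFDS paper approximates in two ways: by a greedy rule, and by the one-step-look-ahead (OSLA) rule that is its main proposal. Its convergence theorem states, under a condition on the kernel, that the expected distance tends to zero.

We ask what rate such a theorem could give. We use the squared exponential (SE) kernel of that paper's illustrative example, and we draw the objective from the prior, as its dynamic program does. Earlier noise-free rates include polynomial ones over reproducing kernel Hilbert space (RKHS) balls (Bull, 2011) and a nearly exponential one on smooth sample paths (de Freitas et al., 2012). In one dimension MFDS is much faster, and the appropriate scale is the order of convergence used in numerical analysis.

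Our main result is that, for an interior minimizer on an interval, **OSLA has order exactly $4^{1/3}$**. Greedy MFDS has the golden ratio as its order, the value approached by classical interpolation searches (Tamir, 1976). Looking one step ahead therefore slows convergence on almost every such sample path. Looking ahead without the filling term is far worse: the queries do not approach the minimizer at all.

The reason is that progress depends on two posterior uncertainties at the minimizer, that of the slope and that of the value. The slope determines the present error, while the value limits later errors. OSLA places a query so that the leading slope uncertainty cancels, at the expense of the value. No single observation can then improve the exponent of the error. The filling term makes OSLA query near the minimizer anyway, which restarts a cycle of three evaluations. Schematically, the error exponents are $1,1,2,4,4,8,16,16,\dots$ for OSLA and $1,1,2,3,5,8,13,21,\dots$ for the greedy rule.

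Sections 2 and 3 specify the model and the acquisition rules. Section 4 proves the one-dimensional result, Section 5 gives lower bounds in higher dimensions, and Section 6 concludes. Related work and two technical proofs appear in the *Appendix*.

## 2 BAYESIAN OPTIMIZATION

**The model.** Let $\mathcal X=[0,L]^d$, and let $f$ be a centered Gaussian process (GP) with kernel $\exp(-|x-x'|^2/2)$. Other fixed amplitudes and length scales reduce to this case by rescaling. Almost surely $f$ has a unique minimizer $x^*$ (Kim & Pollard, 1990, Lemma 2.6) and no degenerate critical point (Azaïs & Wschebor, 2009, Chapter 6). Let $\mathcal I$ be the event, of positive probability, that $x^*$ is interior.

A policy selects distinct queries $X_n=\{x_1,\dots,x_n\}$ and observes $f$ there exactly. The query $x_{n+1}$ is a measurable function of the data $\mathcal D_n$ and of an independent random seed, on which we condition. We write $\mathbb P_n$ and $\mathbb E_n$ for posterior probability and expectation, $\mu_n=\mathbb E_nf$, and $r_n=f-\mu_n$.

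**The error.** Put $d_{\min}(A,x)=\min_{a\in A}|a-x|$ and $\varepsilon_n=d_{\min}(X_n,x^*)$.

**Definition 1.** *A positive sequence $a_n\to0$ has order $\gamma$ if $(\log(1/a_n))^{1/n}\to\gamma$.*

## 3 MINIMUM FILLING DISTANCE SEARCH

As in the MFDS paper, let $G(A,\mathcal D_n)=\mathbb E_n\,d_{\min}(A,x^*)$. Define

$$W_n=\min_{x'}G(X_n\cup\{x'\},\mathcal D_n),\qquad W_n^0=\min_{x'}G(\{x'\},\mathcal D_n).$$

Theorem 1 of that paper asserts $W_n\to0$ for objectives in the RKHS, assuming a Smooth Minimizer Distribution property. We treat sample paths instead and do not use that property.

**Greedy MFDS** takes $x_{n+1}\in\arg\min_xG(X_n\cup\{x\},\mathcal D_n)$.

**OSLA** maximizes $W_n-\Lambda_n(x)$, where $\Lambda_n(x)$ is the posterior expectation of $W_{n+1}$ if $x$ is queried next. A maximizer need not exist, since two nearly coincident queries reveal a derivative while a repeated query reveals nothing. We therefore allow any $x_{n+1}\notin X_n$ with

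$$\Lambda_n(x_{n+1})\le(1+n^{-2})\inf_{x\notin X_n}\Lambda_n(x).\tag{1}$$

This includes exact maximizers whenever they exist. The infimum is positive, as shown in Section 5.

**Look-ahead without filling** is rule (1) with $W^0_{n+1}$ in place of $W_{n+1}$. It is the knowledge gradient (KG; Frazier et al., 2009) for the distance loss of a single recommended point.

Each rule may start from any nonempty finite design chosen independently of $f$, and ties may be broken in any measurable way.

## 4 CONVERGENCE ORDER OF MFDS

The proof has three steps: (1) we reduce the posterior of $x^*$ to a normal distribution whose width is determined by the query locations; (2) we identify the query that look-ahead selects in each state; (3) we show that these selections form a cycle, almost always of length three. Write $\varphi=(1+\sqrt5)/2$.

**Theorem 1.** *In the model of Section 2 with $d=1$, the following hold almost surely on $\mathcal I$.*

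*(a) Under OSLA, $\varepsilon_n$ and $W_n$ have order $4^{1/3}$. Appending a final greedy evaluation does not change the order of $\varepsilon_n$.*

*(b) Under greedy MFDS, $\varepsilon_n$ and $W_n$ have order $\varphi$.*

*(c) Under KG, $\inf_n\varepsilon_n>0$, and both $W_n$ and $W_n^0$ equal $\exp(-\frac12n\log n+O(n))$.*

### 4.1 THE POSTERIOR OF THE MINIMIZER

Let $\bar x_n$ be the average of the queries, and put

$$\psi_n(z)=\frac{e^{-(z-\bar x_n)^2/2}}{\sqrt{n!}}\prod_{i\le n}(z-x_i),\qquad S_n(z)=\frac{\psi_n'(z)}{\psi_n(z)}=\sum_{i\le n}\frac1{z-x_i}-(z-\bar x_n).$$

Then $-S_n'(z)=1+\sum_i(z-x_i)^{-2}$. Since $\bar x_{n+1}-\bar x_n=O(1/n)$, on $\mathcal X$ we have

$$\psi_{n+1}(z)=\psi_n(z)\frac{z-x_{n+1}}{\sqrt n}\,(1+O(1/n)),\qquad S_{n+1}(z)=S_n(z)+\frac1{z-x_{n+1}}+O(1/n).\tag2$$

Let $\|\cdot\|$ denote the $L^2(\mathbb P_n)$ norm, and let $v_n(z)=\|r_n'(z)\|$. Put $\eta_n=(n!)^{-1/4}$, which decays faster than any exponential.

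**Lemma 1.** *For large $n$ and any distinct queries, $r_n=\psi_ng_n$, where $g_n$ is conditionally a smooth centered GP satisfying*

$$\Big\|\sum_{j=0}^4a_jg_n^{(j)}(z)\Big\|\asymp\sum_{j=0}^4|a_j|\,n^{-j/2}\qquad(z\in\mathcal X,\ a\in\mathbb R^5),\tag3$$

*with constants depending only on $L$. In particular,*

$$v_n(z)\asymp|\psi_n'(z)|+n^{-1/2}|\psi_n(z)|.\tag4$$

*Moreover, $\|\psi_n\|_{C^4}\le\eta_n$, the function $v_n$ is $\eta_n$-Lipschitz, and $\mathbb P_n(\|r_n\|_{C^3}>\eta_n)\le e^{-4^n}$.*

The proof is in *Appendix* A.2.

Call a function $\mu$ *$\theta$-regular* if $\|\mu\|_{C^3}\le1/\theta$ and $\mu(z)-\mu(m)\ge\theta(z-m)^2$ on $\mathcal X$, for some $m\in\mathcal X$ at distance at least $\theta$ from $\{0,L/2,L\}$. A small $C^3$ perturbation of such a function is $\theta/2$-regular. Almost surely on $\mathcal I$, the path $f$ is $2\theta$-regular for some rational $\theta>0$, because $f'(L/2)\ne0$.

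Fix $\theta$, and call the time $n$ *regular* if $\mu_n$ is $\theta$-regular. We use the following conventions.

- The index $n$ is large. Constants $c,C>0$ depend only on $L$ and $\theta$, and may change from line to line.
- *Eventually* means for all large $n$, almost surely on the event that $f$ is $2\theta$-regular. By Lemma 1, times are eventually regular. By Borel–Cantelli, an event eventually fails if its posterior probability at regular times has a summable bound.
- An event is *negligible* if its posterior probability is $O(e^{-3^n})$.

At a regular time let $m_n$ minimize $\mu_n$, and set

$$\kappa_n=\mu_n''(m_n)\asymp1,\qquad\delta_n=v_n(m_n)/\kappa_n\le C\eta_n,\qquad J_n=[m_n-2^n\delta_n,\ m_n+2^n\delta_n].$$

For a standard normal $Z$, let $H(A)=\min_a\mathbb E\,d_{\min}(A\cup\{a\},Z)$ and $h=H(\emptyset)=\sqrt{2/\pi}$. Put $H_n=H((X_n-m_n)/\delta_n)$.

**Lemma 2.** *Let $n$ be regular, and let the next query be arbitrary. There are conditionally standard normal variables $Z,Y$ such that, outside a negligible event, $\mu_{n+1}$ is $\theta/2$-regular and*

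$$x^*-m_n=\delta_nZ(1+O(\eta_n^{1/2})),\qquad|m_{n+1}-m_n|\le2\delta_n|Y|,\qquad\kappa_{n+1}=\kappa_n+O(\eta_n^{1/2}).$$

*The interval $J_n$ contains at most one point of $X_n$, we have $c\le H_n\le h$, and*

$$W_n=\delta_n\big(H_n+O(\eta_n^{1/2})\big)+O(e^{-3^n}).\tag5$$

*The same formula holds for $W_n^0$ with $h$ in place of $H_n$.*

**Proof.** Suppose $\|r_n\|_{C^3}\le\eta_n$. Quadratic growth gives $|x^*-m_n|\le C\eta_n^{1/2}$, so $x^*$ is interior and

$$0=f'(x^*)=r_n'(m_n)+(\kappa_n+O(\eta_n^{1/2}))(x^*-m_n).$$

Take $Z=-r_n'(m_n)/v_n(m_n)$. The same argument applies to the perturbation $\mu_{n+1}-\mu_n=r_n-r_{n+1}$. Its derivative at $m_n$ is centered normal with standard deviation at most $v_n(m_n)$, which supplies $Y$.

If $J_n$ contained two queries, Rolle's theorem would give $|\psi_n(m_n)|+|\psi_n'(m_n)|\le C2^n\eta_n\delta_n$, contradicting (4). Hence $H_n\ge c$. Finally, $\mathbb E_n|x^*-m_n-\delta_nZ|=O(\eta_n^{1/2}\delta_n+e^{-3^n})$, and distance to a set is 1-Lipschitz. This gives (5). $\square$

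Thus $x^*,m_{n+1}\in J_n$ outside a negligible event. Also, for every $\mathcal D_n$-measurable real $a$ and every $t>0$,

$$\mathbb P_n(|x^*-a|\le t\delta_n)\le t+2^{-n}.\tag6$$

On $J_n$ we have $v_{n+1}\le v_n=(1+o(1))v_n(m_n)$. Eventually, therefore,

$$|x^*-m_n|+|m_{n+1}-m_n|\le\delta_n\log n,\qquad v_n(x^*)\asymp\delta_n,\qquad\delta_{n+1}\le2\delta_n,\qquad\varepsilon_{n+1}\ge n^{-3}\delta_n.\tag7$$

In particular, no query equals $x^*$. We measure the uncertainty of the value and of the slope by

$$p_n=-\log|\psi_n(x^*)|,\qquad q_n=-\log\delta_n.$$

Both are at least $cn\log n$. The next lemma is an a priori bound that lets us discard negligible events.

**Lemma 3.** *For every policy, eventually $q_n=O(\varphi^n)$, with a constant depending on the path.*

**Proof.** The function $S_{n+1}$ has exactly one zero in each component of $\mathbb R\setminus X_{n+1}$. By (6), eventually $x^*$ is at distance at least $w=n^{-3}\delta_n$ from all its zeros and poles. Put $\xi=x^*-x_{n+1}$. Integrating $|S_{n+1}'(z)|\ge(z-x_{n+1})^{-2}$ from $x^*$ toward the zero in its component gives $|S_{n+1}(x^*)|\ge w/(4\xi^2)$.

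With $\ell=-\log|\xi|\le q_n+O(\log n)$, equations (2) and (4) now yield

$$p_{n+1}=p_n+\ell+O(\log n),\qquad q_{n+1}\le p_{n+1}+q_n-2\ell+O(\log n).$$

Up to $O(\log n)$, this gives $p_{n+1}\le p_n+q_n$ and $p_{n+1}+q_{n+1}\le2p_n+q_n$. Add $\varphi-1$ times the first inequality to the second. For $V_n=\varphi p_n+q_n$ we obtain $V_{n+1}\le\varphi V_n+O(\log n)$, and the claim follows. $\square$

From now on, regular times are also required to satisfy $\delta_n\ge e^{-2^n}$. Then $e^{-3^n}$ is smaller than any fixed power of $\delta_n$, and $W_n\asymp W_n^0\asymp\delta_n$.

### 4.2 THE GREEDY RULE

**Lemma 4.** *Under greedy MFDS, $|x_{n+1}-m_n|\le C\delta_n$ at regular times.*

**Proof.** Put $A=(X_n-m_n)/\delta_n$. As in the proof of (5), the point $a=(x_{n+1}-m_n)/\delta_n$ minimizes $\mathbb E\,d_{\min}(A\cup\{a\},Z)$ up to $o(1)$.

If $A$ misses $[-2,2]$, then $|a|>2$ would give a value at least $2-h>h$, so $|a|\le2$. Otherwise $A$ has a point $w\in[-2,2]$ and no other point in $[-2^n,2^n]$. Adding $w+1$ gains at least $c$. Adding $a$ gains at most $\mathbb E[|Z-w|;\,|Z-a|<|Z-w|]$, which tends to zero uniformly in $w$ as $|a|\to\infty$. $\square$

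**Proof of Theorem 1(b).** Eventually $\xi=x^*-x_{n+1}$ satisfies $|\xi|\le C\delta_n\log n$. By (2) and (4), $\delta_{n+1}\le C(|\psi_n(x^*)|+\delta_n|\xi|)$. Hence

$$p_{n+1}\ge p_n+q_n-O(\log n),\qquad q_{n+1}\ge\min(p_n,2q_n)-O(\log n).$$

So $a_n=\min(p_n/\varphi,q_n)$ satisfies $a_{n+1}\ge\varphi a_n-O(\log n)$. For large $n$ this implies $a_{n+1}-(n+1)\ge\varphi(a_n-n)>0$. Together with Lemma 3 we get $q_n=\Theta(\varphi^n)$. Finally, $n^{-3}\delta_n\le\varepsilon_{n+1}\le|\xi|$. $\square$

### 4.3 THE LOOK-AHEAD RULES

A superscript $x$ denotes a quantity at time $n+1$ when $x$ is queried next. Let $\tilde{\mathbb E}_n$ be expectation restricted to the event that the conclusions of Lemma 2 about $\mu_{n+1}$ hold and $m^x\in J_n$. Applying (5) at time $n+1$, with $\theta/2$ in place of $\theta$, gives

$$\Lambda_n(x)=\frac{1+O(2^{-n})}{\kappa_n}\,\tilde{\mathbb E}_n\big[v^x(m^x)H^x\big]+O(e^{-3^n}),\qquad c\le H^x\le h.\tag8$$

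For KG, replace $H^x$ by $h$. We bound the infimum in (1) by testing candidate points. A candidate that has already been queried is moved by an arbitrarily small amount, which preserves all bounds below.

Put $s_n=S_n(m_n)$, with $|s_n|=\infty$ if $m_n\in X_n$. Call a regular time *separated* if $|s_n|\delta_n\le4^{-n}$. At such a time, for $|z-m_n|\le2^{n+5}\delta_n$,

$$\frac{\psi_n(z)}{\psi_n(m_n)}=1+O(2^{-n}),\qquad S_n(z)=s_n+O(2^{-n})(|s_n|+1),\qquad|S_n'(z)|\le S_n(z)^2+\frac{2\eta_n}{|\psi_n(m_n)|}.\tag9$$

Indeed, (4) gives $\delta_n\le C|\psi_n(m_n)|(|s_n|+1)$, so $\psi_n'(z)-\psi_n'(m_n)=O(2^n\eta_n)|\psi_n(m_n)|(|s_n|+1)$. Integration gives the first estimate and then the second. The third follows from $S_n'=\psi_n''/\psi_n-S_n^2$.

Every separated time is of one of three types:

- a *cancellation time* if $s_n\ne0$ and $m_n+1/s_n\in\mathcal X$, as is always the case when $|s_n|\ge1/\theta$;
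- otherwise, a *filling time* if $x_{n+1}\in J_n$;
- otherwise, a *boundary time*.

**Lemma 5.** *Eventually the following hold.*

*(i) Under OSLA or KG, if $n$ is not separated, then $n+1$ is.*

*(ii) Under OSLA or KG, let $n$ be a cancellation time and put $T_n=\sup_{J_n}(S_n^2+|S_n'|)$. Then $x_{n+1}-x^*=(1+o(1))/s_n$, the time $n+1$ is separated, and*

$$|s_{n+1}|\le Cn^{-1/2}+CT_n\delta_n\log n\le Cn^{-1/2}+2^{-n}|s_n|.$$

*(iii) Under OSLA, if $|s_n|\le n^{-1/3}$, then $n$ is a filling time.*

*(iv) Under OSLA, a boundary time satisfies $|x_{n+1}-x^*|\ge c$ and $|s_{n+1}|\le C$. At most $C$ boundary times occur in a row.*

*(v) Under KG, if $|s_n|\le1/\theta$, then $|x_{n+1}-x^*|\ge c$ and $|s_{n+1}|\le C$.*

The proof is in *Appendix* A.3. The following lemma is the central step.

**Lemma 6.** *Under OSLA, almost surely when $f$ is $2\theta$-regular, there are infinitely many filling times $n_1<n_2<\cdots$. Their gaps are bounded, $n_k/k\to3$, and $p_{n_{k+1}}=4p_{n_k}+O(n_k)$.*

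**Proof.** By Lemma 5(i) and (ii), there are arbitrarily late times with $|s_n|\le1/\theta$. Parts (ii)–(iv) give the following recovery property.

> (R) From a time with $|s_n|\le n^6$, a filling time is reached within $C$ steps, and the queries made on the way are at distance at least $cn^{-6}$ from $x^*$.

Indeed, at most $C$ boundary times are followed by a filling time or a cancellation time. The latter leaves $|s|=O(n^{-1/2})$ and is thus followed by a filling time. In particular, there are infinitely many filling times.

Fix a late filling time $n$. Put $\Delta=|\psi_n(m_n)|/\sqrt n$ and $\xi_j=x^*-x_{n+j}$. Since $|s_n|\le1/\theta$,

$$c\Delta\le\delta_n\le C\sqrt n\,\Delta,\qquad p_n=\log(1/\Delta)+O(\log n).\tag{10}$$

By (7), the estimates (9) for $\psi_n$ apply on $J_{n+1}$ and $J_{n+2}$. Recall that $\Delta\le\eta_n$.

*First evaluation.* Since $x_{n+1}\in J_n$, we have $|\xi_1|\le C^n\Delta$. By (2), (4) and (9), $\delta_{n+1}\asymp\Delta$ and $|s_{n+1}|\ge C^{-n}/\Delta$. So $n+1$ is not a filling time.

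*Second evaluation.* For a candidate $x$ for $x_{n+2}$ and for $z\in J_{n+1}$, put $z_1=z-x_{n+1}$ and $z_2=z-x$. Then $|\psi_{n+2}(z)|\asymp n^{-1/2}\Delta|z_1z_2|$ and $S_{n+2}(z)=1/z_1+1/z_2+O(1)$. By (4),

$$c\big(|z_1+z_2|-C|z_1z_2|\big)\le\frac{\sqrt n}{\Delta}\,v_{n+2}(z)\le C\big(|z_1+z_2|+|z_1z_2|\big).\tag{11}$$

Test the reflected point $x=2m_{n+1}-x_{n+1}$. It gives $z_1+z_2=2(z-m_{n+1})$ and $|z_1z_2|\le C^n\Delta^2\le\Delta$. By (1), (8) and Lemma 2, the query actually selected satisfies

$$\mathbb E_{n+1}W_{n+2}\le C\Delta^2/\sqrt n.$$

Define

$$M_n=\max\Big\{1,\ \frac{\sqrt n\,W_{n+2}}{\Delta^2},\ \frac\Delta{|\xi_1|},\ \frac\Delta{|\xi_2|},\ \frac\Delta{|\xi_1+\xi_2|}\Big\}.$$

The points $x_{n+1}$, $x_{n+2}$ and their midpoint are $\mathcal D_{n+1}$-measurable. Markov's inequality and (6) therefore give

$$\mathbb P_{n+1}(M_n>t)\le C/t+C2^{-n}.$$

This bound holds on the $\mathcal D_{n+1}$-measurable event $F_n$ that $n$ is a filling time, $n+1$ is regular, $m_{n+1}\in J_n$ and $\delta_{n+1}\le2\delta_n$. Eventually $F_n$ holds at every filling time.

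Two consequences follow. First, eventually $M_n\le n^2$ at filling times. Second, $\sum_nn^{-1}\mathbf 1\{F_n,\ M_n>n^{1/20}\}$ has finite expectation. By Kronecker's lemma, the filling times with $M_n>n^{1/20}$ have density zero.

Now take $z=x^*$ in the lower bound of (11). Since $v_{n+2}(x^*)\asymp W_{n+2}$, we obtain $|\xi_2|(1-C|\xi_1|)\le|\xi_1|+CM_n\Delta$. Hence $|\xi_2|\le C^n\Delta$.

*Third evaluation.* We have $\delta_{n+2}\le CM_n\Delta^2/\sqrt n$. The interval $J_{n+2}$ contains $x^*$ and has length at most $C^n\Delta^2$, so it is at distance at least $\Delta/(2M_n)$ from both new queries. With (9), this gives

$$T_{n+2}\le CM_n^2/\Delta^2.$$

Thus $|s_{n+2}|\delta_{n+2}\le CM_n^2\Delta$, and $n+2$ is separated. In the other direction,

$$|S_{n+2}(x^*)|\ge\frac{|\xi_1+\xi_2|}{|\xi_1\xi_2|}-C\ge\frac{C^{-n}}\Delta.$$

By (9) at time $n+2$, the same lower bound holds for $|s_{n+2}|$. So $n+2$ is a cancellation time, and Lemma 5(ii) gives

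$$c\Delta/M_n\le|\xi_3|\le C^n\Delta,\qquad|s_{n+3}|\le CM_n^3\,n^{-1/2}\log n.$$

*Closing the cycle.* All three distances $|\xi_j|$ equal $\Delta e^{O(n)}$. By (2) and (10), $p_{n+3}=4p_n+O(n)$.

If $M_n\le n^{1/20}$, then $|s_{n+3}|\le Cn^{-7/20}\log n\le(n+3)^{-1/3}$, so $n+3$ is the next filling time. Otherwise $M_n\le n^2$ allows us to apply (R), and the at most $C$ extra steps change $p$ by $O(\log n)$. The gaps are therefore bounded, and all but $o(k)$ of the first $k$ gaps equal three. $\square$

**Proof of Theorem 1(a).** Since $p_n\ge cn\log n$, Lemma 6 gives $p_{n_{k+1}}/p_{n_k}\to4$ and thus $p_{n_k}=4^{n_k/3+o(n_k)}$. By (10), the same holds for $q_{n_k}$. Bounded gaps and $\delta_{n+1}\le2\delta_n$ extend this to all $q_n$. Hence $W_n$ has order $4^{1/3}$.

The nonincreasing sequence $\varepsilon_n$ satisfies $\varepsilon_n\ge n^{-3}\delta_n$ and $\varepsilon_{n_k+1}\le2^{n_k+1}\delta_{n_k}$, so it has the same order. By (6), the lower bound survives the addition of any one $\mathcal D_n$-measurable point. $\square$

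**Proof of Theorem 1(c).** By Lemma 5(i) and (ii), some late time has $|s_n|\le1/\theta$. By (v), the next query is at distance at least $c$ from $x^*$, and $|s_{n+1}|\le C$. If $|s_{n+1}|>1/\theta$, then (ii) keeps the following query at distance at least $c$ and restores $|s_{n+2}|\le1/\theta$.

By induction, $s_n$ stays bounded and all late queries stay away from $x^*$. No early query equals $x^*$, so $\inf_n\varepsilon_n>0$. Thus $p_n=\frac12\log n!+O(n)$, and $q_n=p_n+O(\log n)$ by (4) and (9). $\square$

## 5 HIGHER-DIMENSIONAL DESIGN SPACES

In one dimension, the posterior probability of a distant minimizer is negligible. In higher dimensions this probability limits the rate.

**Theorem 2.** *In the model of Section 2 with $d\ge2$, there are constants $c,C>0$, depending only on $d$ and $L$, such that the following hold almost surely for all large $n$, with $t_n=\exp(-e^{Cn^{1/d}\log n})$.*

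*(a) For any given policy, $W_n\ge t_n$.*

*(b) For greedy MFDS, $\varepsilon_n\ge t_n$ on $\mathcal I$.*

*(c) For some policy, $\varepsilon_n\le\exp(-e^{cn})$ on $\mathcal I$.*

**Proof.** We enlarge the constant in $t_n$ as needed. The RKHS norm of $\chi=e^{-|x|^2/2}P(x)$, for a polynomial $P$, satisfies $\|\chi\|_{\mathcal H}^2=\sum_\alpha|\partial^\alpha P(0)|^2/\alpha!$.

(a) Fix $x'$. By counting coefficients, some nonzero polynomial $P$ of degree at most $K$, with $2\le K\le Cn^{1/d}$, vanishes on $X_n\cup\{x'\}$. Scale it so that $\max_{\mathcal X}\chi=\max_{\mathcal X}|\chi|=1$. Markov's inequality for polynomials, $\|\partial_iP\|_\infty\le2K^2\|P\|_\infty/L$, shows that $\chi$ is $CK^2$-Lipschitz on $\mathcal X$. Iterating it gives $\|\chi\|_{\mathcal H}^2\le e^{CK\log K}$.

Let $B_n=1+2\mathbb E_n\|f\|_\infty$, so that $\mathbb P_n(\|f\|_\infty\le B_n)\ge1/2$. Since $\chi$ vanishes on $X_n$, the Cameron–Martin formula and Cauchy–Schwarz give

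$$\mathbb P_n(\|f+4B_n\chi\|_\infty\le B_n)\ge\tfrac14\exp(-16B_n^2\|\chi\|_{\mathcal H}^2).$$

On this event $\chi(x^*)\ge1/2$, so $x^*$ is at distance at least $cK^{-2}$ from $X_n\cup\{x'\}$. Therefore

$$W_n\ge cK^{-2}\exp(-B_n^2e^{CK\log K}).\tag{12}$$

The nonnegative martingale $B_n$ is almost surely bounded, which proves (a).

Inequality (12) also holds for $d=1$. Since $\mathbb E_nB_{n+1}=B_n$ for every next query and $W^0_{n+1}\ge W_{n+1}$, it shows that the infimum in (1) is positive.

(b) Put $G=G(X_n,\mathcal D_n)\ge W_n$. The event $d_{\min}(X_n,x^*)\ge G/2$ has posterior probability at least $cG$. Cover $\mathcal X$ by $CG^{-d}$ balls of radius $G/4$ with centers in $\mathcal X$. Adding one of these centers reduces $G$ by at least $cG^{d+2}$. Adding any point $a$ reduces it by at most $d_{\min}(X_n,a)$. Hence the greedy query $a=x_{n+1}$ is always new, and for large $n$ it satisfies $d_{\min}(X_n,a)\ge t_n$.

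Consider

$$\chi(x)=e^{-|x-a|^2/2}\,(x-a)_1\prod_{i\le n}\Big\langle x-x_i,\frac{a-x_i}{|a-x_i|}\Big\rangle.$$

It vanishes on $X_n$, and it satisfies $\|\chi\|_{\mathcal H}\le e^{Cn\log n}$ and $\partial_1\chi(a)=\prod_i|a-x_i|\ge t_n^n$. The posterior standard deviation of $\partial_1f(a)$ is at least $\partial_1\chi(a)/\|\chi\|_{\mathcal H}$, which is at least $t_n$ after enlarging $C$. By Borel–Cantelli, $|\partial_1f(x_{n+1})|\ge n^{-2}t_n$ for large $n$.

On $\mathcal I$, the left side is at most $C\|f\|_{C^2}|x_{n+1}-x^*|$. The standard deviation is positive at every step, so no early query equals $x^*$. As $t_n$ is decreasing, (b) follows.

(c) In stage $j$, evaluate a regular grid of about $2^j$ points. Its best point tends to $x^*$. From that point, spend $2^j$ evaluations on Newton's method, computing derivatives at iteration $i$ by central differences of step $b_i=j^{-2^i}$. Stop the stage if a step is undefined or leaves $\mathcal X$.

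Near the nondegenerate minimizer, the errors $a_i$ satisfy $a_{i+1}\le C_f(a_i^2+b_i^2)$, and $b_{i+1}=b_i^2$. For large $j$ this gives $a_i\le2^{-2^i}$ throughout the stage, which contains at least $c2^j$ iterations. $\square$

## 6 CONCLUSIONS & FUTURE RESEARCH

For exact observations of SE sample paths with an interior minimizer on an interval, the convergence of MFDS with one-step look-ahead has order $4^{1/3}$ and no higher. As the target accuracy tends to zero, it needs $3\log\varphi/\log4\approx1.04$ times as many evaluations as greedy MFDS. The filling term accounts for its doubly exponential convergence, since the same look-ahead without that term has order 1.

These results are asymptotic and assume exact arithmetic and exact posterior expectations. They do not rank the methods at the small budgets used in experiments. For $d\ge2$, Theorem 2 bounds $W_n$ for OSLA but not its realized distance $\varepsilon_n$. That bound, and the orders of deeper look-ahead rules, remain open.

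## REFERENCES

Anonymous. Bayesian optimization by minimum filling distance search. Manuscript, n.d.

J.-M. Azaïs and M. Wschebor. *Level Sets and Extrema of Random Processes and Fields*. Wiley, 2009.

J. Bect, F. Bachoc, and D. Ginsbourger. A supermartingale approach to Gaussian process based sequential design of experiments. *Bernoulli*, 25, 2019.

R. Brent, S. Winograd, and P. Wolfe. Optimal iterative processes for root-finding. *Numerische Mathematik*, 20, 1973.

A. D. Bull. Convergence rates of efficient global optimization algorithms. *JMLR*, 12, 2011.

N. de Freitas, A. J. Smola, and M. Zoghi. Exponential regret bounds for Gaussian process bandits with deterministic observations. *ICML*, 2012.

P. Frazier, W. Powell, and S. Dayanik. The knowledge-gradient policy for correlated normal beliefs. *INFORMS Journal on Computing*, 21, 2009.

J. Kim and D. Pollard. Cube root asymptotics. *Annals of Statistics*, 18, 1990.

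J. Komiyama. Suboptimal performance of the Bayes optimal algorithm in frequentist best arm identification. arXiv:2202.05193, 2022.

S. Takeno. Towards regret guarantees for one-step lookahead Bayesian optimization. arXiv:2606.00956, 2026.

A. Tamir. Line search techniques based on interpolating polynomials using function values only. *Management Science*, 22, 1976.

H. Wang, Y. Zheng, S. Wang, and S. H. Ng. Convergence rates of Gaussian process Thompson sampling for efficient global optimization. arXiv:2610.19925, 2026.

D. Yarotsky. Examples of inconsistency in optimization by expected improvement. *Journal of Global Optimization*, 56, 2013.

# A APPENDIX

## A.1 RELATED WORKS

The closest analysis is that of Yarotsky (2013). He bounds the posterior variance for analytic kernels by the squared product of distances to the queries, up to an explicit normalization and factors $e^{O(n)}$. He uses this to study expected improvement started at the minimizer of a particular objective. Lemma 1 builds on that idea. We need constant-factor accuracy and joint control of derivatives, because look-ahead decisions turn on relative differences as small as $1/n$.

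The golden ratio is classical in this context. Tamir (1976) obtained it as the limiting order of polynomial interpolation searches, and Theorem 1(b) follows the same Fibonacci mechanism. Lemma 3 is in the spirit of the maximal-order bound of Brent et al. (1973) for root-finding. The covering step in Theorem 2(b) quantifies Lemma 4 of the MFDS paper.

For look-ahead rules, Bect et al. (2019) prove consistency results and Takeno (2026) studies regret under observation noise. Komiyama (2022) shows that Bayes-optimal planning can be suboptimal on fixed bandit instances. Wang et al. (2026) obtain polynomial worst-case rates for Thompson sampling with Matérn kernels. We know of no earlier determination of the exact order of a look-ahead acquisition rule.

## A.2 PROOF OF **LEMMA 1**

**Proof.** Translate so that $\bar x_n=0$, and put $\omega(z)=\prod_i(z-x_i)$. Then $\mathcal X\subset[-L,L]$. The RKHS of the kernel consists of the functions $e^{-z^2/2}F(z)$, where $F=\sum F_iz^i$ has real coefficients and finite squared norm

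$$\sum_i i!F_i^2=\pi^{-1}\int_{\mathbb C}|F|^2e^{-|z|^2}.$$

The RKHS of $r_n$ is the subspace vanishing on $X_n$. So the RKHS of $g_n=r_n/\psi_n$ has squared norm

$$\|F\|_*^2=\frac1{\pi n!}\int_{\mathbb C}|F|^2|\omega|^2e^{-|z|^2}.$$

We claim that replacing $\omega$ by $z^n$ changes this by a bounded factor. For $|z|\ge\sqrt n/4$, the identity $\sum x_i=0$ gives $\log|\omega(z)/z^n|=O(nL^2/|z|^2)=O(1)$.

On the disc $|z|\le\sqrt n/4$, both weights $|\omega|^2e^{-|z|^2}$ and $|z|^{2n}e^{-|z|^2}$ are at most $(n/9)^n$. On the annulus $\sqrt n\le|z|\le\sqrt{2n}$, the second weight is at least $(n/e^2)^n\ge(n/9)^n$. Circular means of $|F|^2$ increase with the radius, and the annulus has larger area than the disc. The disc thus contributes at most a constant times the annulus to either integral. This proves the claim, so

$$\|F\|_*^2\asymp\sum_iF_i^2\,\frac{(n+i)!}{n!}.$$

The standard deviation of a linear functional of $g_n$ is its dual norm. Hence the left side of (3) is comparable to $\|\sum_ja_jn^{-j/2}w_j\|_{\ell^2}$, where

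$$w_j=\Big(n^{j/2}\sqrt{n!/(n+i)!}\;\partial_z^jz^i\Big)_{i\ge0}=j!\,\mathbf e_j+O(n^{-1/2})$$

uniformly for $|z|\le L$, and $\mathbf e_j$ is the $j$th unit vector. This proves (3) and (4).

Finally, $\|\psi_n\|_{C^4}\le C^n/\sqrt{n!}$. By (3), $\|r_n^{(j)}(z)\|\le C^n/\sqrt{n!}$ for $j\le4$, which gives the Lipschitz bound on $v_n$. A centered Gaussian vector $R$ in a Hilbert space satisfies $\mathbb E\exp(|R|^2/(4\mathbb E|R|^2))\le\sqrt2$. Applying this to $r_n$ in the Sobolev space $H^4\subset C^3$ gives

$$\mathbb P_n(\|r_n\|_{C^3}>\eta_n)\le\sqrt2\exp(-C^{-n}\sqrt{n!})\le e^{-4^n}.\qquad\square$$

## A.3 PROOF OF **LEMMA 5**

**Proof.** We omit the subscript $n$. By (2) and (4),

$$v^x(z)\asymp n^{-1/2}|\psi(z)|\,\Phi_x(z),\qquad\Phi_x(z)=|1+S(z)(z-x)|+n^{-1/2}|z-x|,\tag{13}$$

where the product is extended continuously to the queries.

*(i)* At a time that is not separated, $|\psi(m)|\le4^n\delta|\psi'(m)|$. Since $|\psi'|\le C\delta$ on $J$, we get $|\psi|\le C^n\delta^2$ there. By (13), any candidate $x\in J$ has $v^x\le C^n\delta^2$ on $J$. Hence (1) and (8) give $\Lambda(x_{n+1})\le C^n\delta^2$.

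By Markov's inequality, eventually $\delta_{n+1}\le C^n\delta^2$ at such times. By (7), $m_{n+1}$ is then at distance at least $n^{-3}\delta/2$ from $X_{n+1}$. Thus $|s_{n+1}|\le Cn^4/\delta$, and $|s_{n+1}|\delta_{n+1}\le C^n\delta\le4^{-n-1}$.

*(ii)* Here $|s|\ge1/L$, so $\delta\asymp|s\psi(m)|$. By (9),

$$T\delta\le C(s^2\delta+\eta|s|)\le C4^{-n}|s|.\tag{14}$$

Test $x^\circ=m+1/s$. The function $1+S(z)(z-x^\circ)$ vanishes at $m$, and its derivative on $J$ is $O(T/|s|)$. Therefore $\Phi_{x^\circ}(z)\le C(T|z-m|+n^{-1/2})/|s|$ on $J$. By (1), (8), (9), (13) and Lemma 2, the selected query $x$ satisfies

$$\tilde{\mathbb E}\,\Phi_x(m^x)\le C(T\delta+n^{-1/2})/|s|.$$

The additive error in (8) is absorbed because $|\psi(m)/s|\ge c\delta^3$.

With probability at least $1/2$ we have $|m^x-m|\le2\delta$. So some $z_0$ with $|z_0-m|\le2\delta$ satisfies

$$\Phi_x(z_0)\le C(T\delta+n^{-1/2})/|s|=o(1).$$

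By (9) and $|J|=o(1/|s|)$, it follows that $x-z=(1+o(1))/s$ throughout $J$, and in particular at $z=x^*$. Equation (2) now gives $|S_{n+1}(z_0)|\le C(T\delta+n^{-1/2})$. Also $|S_{n+1}'(z)|=|S'(z)|+(z-x)^{-2}\le CT$ on $J$. Together with (7) and (14), these prove the bounds on $s_{n+1}$. Finally, $|s_{n+1}|\le|s|/8$ and $\delta_{n+1}\le2\delta$, so $n+1$ is separated.

*A finer formula when $|s|\le1/\theta$.* Such a time is separated. Let $\Pi_x$ be the orthogonal projection onto $g(x)^\perp$ in $L^2(\mathbb P_n)$, and put $\tau=sg(m)+g'(m)$. Gaussian conditioning gives $v^x(m)=|\psi(m)|\,\|\Pi_x\tau\|$. Since $v^x$ is $\eta$-Lipschitz and $\delta\le C|\psi(m)|$, equation (8) becomes

$$\Lambda(x)=\kappa^{-1}|\psi(m)|\big(\|\Pi_x\tau\|\,\tilde{\mathbb E}H^x+O(2^{-n})\big).\tag{15}$$

By (3), $g(m)=g(x)+(m-x)g'(m)+O(1/n)$ in $L^2$, the operator norm of $\Pi_x-\Pi_m$ is $O(n^{-1/2})$, and $\beta=\|\Pi_mg'(m)\|\asymp n^{-1/2}$. Therefore

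$$\|\Pi_x\tau\|=\beta\big(|1+s(m-x)|+O(n^{-1/2})\big).\tag{16}$$

Suppose $x\notin J$. By (9), no point of $X_n\cup\{x\}$ lies in $J$. With probability $1-O(2^{-n})$ we have $|m^x-m|\le n\delta$ and $\delta^x\le2\delta$. The rescaled queries defining $H^x$ then avoid $[-2R,2R]$, where $R=2^{n-3}$.

For such a set $A$, we have $d_{\min}(A\cup\{a\},Z)\ge\min(|Z-a|,R)$ when $|Z|\le R$. The expectation of this minimum is least at $a=0$, so $H^x=h-O(2^{-n})$. With $\lambda=h\beta|\psi(m)|/\kappa$, we conclude that

$$\Lambda(x)=\lambda\big(|1+s(m-x)|+O(n^{-1/2})\big)\qquad(x\notin J).\tag{17}$$

*(iii)* By (17), every $x\notin J$ has $\Lambda(x)\ge\lambda(1-Cn^{-1/3})$. Test $x=m$. Outside a negligible event, (4) and (13) give

$$\delta^x\ge cn^{-1/2}|\psi(m)|\ge\frac{c\delta}{1+\sqrt n|s|}\ge cn^{-1/6}\delta.$$

By Lemma 2, $|m^x-m|\le\delta^x$ with probability at least $cn^{-1/6}$. On that event $H^x\le\max_{|w|\le1}H(\{w\})$. This maximum is strictly below $h$, because $H(\{w\})$ is continuous in $w$ and a second point strictly improves on the single point 0. By (15) and (16), $\Lambda(m)\le\lambda(1-cn^{-1/6})$. Rule (1) therefore selects a point of $J$.

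*(iv)* By (iii), a boundary time has $n^{-1/3}<|s|\le1/\theta$. The affine function $1+s(m-x)$ is positive on $\mathcal X$. It is least at the endpoint $b$, where $b=L$ if $s>0$ and $b=0$ otherwise. By (1) and (17), $|s|\,|x_{n+1}-b|\le Cn^{-1/2}$, so $x_{n+1}=b+o(1)$. Moreover,

$$s_{n+1}=s+\frac1{m-x_{n+1}}+O(1/n)=\frac{1+s(m-x_{n+1})}{m-x_{n+1}}+O(1/n).$$

This proves the two bounds. The last fraction has sign opposite to $s$. If $n+1$ is also a boundary time, then $|s_{n+1}|>(n+1)^{-1/3}$, so it uses the other endpoint. Consequently,

$$s_{n+2}=s_n+\frac1{x^*}-\frac1{L-x^*}+o(1).$$

Since $|x^*-L/2|\ge\theta$, this increment has a fixed sign and modulus at least $c$. As $|s|\le1/\theta$ at boundary times, at most $C$ of them occur in a row.

*(v)* Put $\rho(x)=\langle\tau,g(x)\rangle/\|g(x)\|$, so that $\|\Pi_x\tau\|^2=\|\tau\|^2-\rho(x)^2$. By (3),

$$\rho'(m)=\beta^2/\|g(m)\|\asymp1/n,\qquad\rho''=O(1/n).$$

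Hence $\rho'\ge c/n$ on $[m-2c_0,m+2c_0]\subset\mathcal X$, for some constant $c_0>0$.

If $|x-m|\le c_0$, one of the points $x'=m\pm2c_0$ has $|\rho(x')|\ge|\rho(x)|+c/n$. Then $\|\Pi_{x'}\tau\|^2\le\|\Pi_x\tau\|^2-c/n^2$. Both norms are $O(n^{-1/2})$ by (16), so they differ by at least $cn^{-3/2}$.

For KG, (15) holds with $H^x=h$, and rule (1) tolerates a difference of only $O(n^{-5/2})$. Thus $|x_{n+1}-m|>c_0$. The claims now follow from (2), (7) and (9). $\square$
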